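## A CONVERSE TO MULTIOBJECTIVE FRACTIONAL DUALITY

Claude

*Autonomous unpublished manuscript*

Mond-Weir duality is known to hold for multiobjective fractional programs with non-negative convex numerators and positive concave denominators. We ask which other programs are of this kind in disguise. The programs considered are smooth, with any numbers $p$ of objectives, $m$ of constraints and $n$ of variables, and their feasible sets are compact, connected and satisfy the Mangasarian-Fromovitz qualification. We allow a global change of variables, a rescaling of the constraints, and the addition of variables which enter only through positive definite quadratic forms. These operations produce a fractional program with strongly convex numerators and constraints and affine denominators if and only if a linear matrix inequality is solvable at each Kuhn-Tucker point. This covers Egudo's $\rho$-convex programs under his strict hypothesis. For generic data, such a form exists exactly when weak duality is stable under small perturbations, provided that $p\le 2$, $n=1$ or $2(n-m)>3(p-3)$. In all other dimensions this equivalence fails on an open set of programs.

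### 1 INTRODUCTION AND PRELIMINARIES

We study the multiobjective program

$$(P):\quad \text{Minimise } \big(F_1(x),F_2(x),\dots,F_p(x)\big),$$

subject to

$$(1)\qquad h(x)\le 0;$$

here $F_i:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $m\ge1$, are smooth (that is, $C^\infty$). The feasible set is denoted by $X$.

**Definition 1.** A point $u\in X$ is *efficient* if $x\in X$ and $F(x)\le F(u)$ together imply $F(x)=F(u)$.

Singh [17] and Weir [20] obtained duality for ratios $F_i=f_i/g_i$ which can be put over one denominator. Weir [19] and Egudo [3] allowed different denominators, with $f_i$ non-negative and convex and $g_i$ positive and concave, using duals of the Mond-Weir type [16]. Egudo also admitted $\rho$-convex functions, some of which may fail to be convex. Further classes come from invexity [2, 9] and V-invexity [11].

The question behind this work is how far duality really extends beyond the convex-concave case. Martin [15] showed that a form of invexity is necessary as well as sufficient, but his characterisation does not produce a convex program. Programs which are assumed to be convex after a change of variables are studied in [5, 10], and examples with several objectives appear in [8]. Li [13] made the efficient frontier convex, though not the program. The closest existence theorem known to us is due to Boumal, Criscitiello and Rebjock [1]. They show that one smooth function on $\mathbb R^n$ satisfying a global Polyak-Łojasiewicz inequality becomes a convex quadratic after one variable is added and the variables are changed.

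In this paper we treat any number of objectives and constraints simultaneously. We relate (P) to the following three programs.

**Mond-Weir dual.**

$$(D):\quad \text{Maximise}_{u,\tau,y}\ \big(F_1(u),\dots,F_p(u)\big),$$

subject to

$$(2)\qquad \sum_{i=1}^p\tau_i\nabla F_i(u)+\sum_{j=1}^m y_j\nabla h_j(u)=0,$$

$$(3)\qquad y_jh_j(u)\ge0,\quad j=1,\dots,m,$$

$$(4)\qquad y\ge0,\quad \tau\ge0,\quad \textstyle\sum_i\tau_i=1.$$

**Suspension.** For $\varepsilon>0$ and new variables $z\in\mathbb R^N$, $w\in\mathbb R^p$,

$$(P_{N,\varepsilon}):\quad \text{Minimise }\big(F_i(x)+w_i^2+\|z\|^2+\varepsilon\|w\|^2\big)_{i=1}^p,$$

subject to $h_j(x)+\|z\|^2+\varepsilon\|w\|^2\le0$, $j=1,\dots,m$.

**Fractional program.**

$$(FP):\quad \text{Minimise }\Big(\frac{f_1(\xi)}{g_1(\xi)},\dots,\frac{f_p(\xi)}{g_p(\xi)}\Big),$$

subject to $H_j(\xi)\le0$, $j=1,\dots,m$. Here the $f_i$ and $H_j$ are smooth and strongly convex on the whole space, and the $g_i$ are affine and positive on the feasible set.

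Egudo's dual (FD1) in [3] imposes only the sum of the inequalities (3), so weak duality for it implies weak duality for (D). A suspension has the same efficient solutions and values as (P), with $z=0$ and $w=0$.

**Definition 2.** A program *has fractional form* if there are a program (FP) and a diffeomorphism $\Psi$ between neighbourhoods of the two feasible sets, mapping the feasible set of (FP) onto the other, with the following properties. The $i$th objective composed with $\Psi$ equals $f_i/g_i$, and the $j$th constraint composed with $\Psi$ equals $H_j$ times a smooth positive function.

The values of the objectives are thus unchanged. If they are positive, as can be arranged by adding constants, then (FP) belongs to the class treated in [3, 19].

**Definition 3.** Weak duality is *stable* for (P) if there is $\delta>0$ with the following property. For every program whose data differ from those of (P) by less than $\delta$ in the uniform $C^2$ norm, there are no feasible $x$ and dual feasible $(u,\tau,y)$, with $x$ and $u$ within $\delta$ of $X$, such that

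$$(5)\qquad F_i(x)<F_i(u)\quad\text{whenever }\tau_i>0.$$

Excluding (5) is the usual weak duality statement for weak efficiency, made for every subfamily of the objectives.

Write $\phi_1,\dots,\phi_{p+m}$ for $F_1,\dots,F_p,h_1,\dots,h_m$. For $u\in X$ let $A(u)$ consist of the indices of all the objectives and of the constraints active at $u$. A *multiplier* at $u$ is a non-zero vector $\mu=(\tau,y)\ge0$, supported on $A(u)$, which satisfies (2). The points of $X$ having a multiplier form a set $E$, which contains every efficient point. Our standing hypothesis is

(H) $X$ is non-empty, compact and connected, and every multiplier has $\tau\neq0$.

The last clause is the Mangasarian-Fromovitz qualification. Under (H), $E$ is the compact set of Kuhn-Tucker points.

**Definition 4.** A point $u\in E$ is *nondegenerate* if, for each multiplier $\mu$ at $u$, the matrix $\sum\mu_k\nabla^2\phi_k(u)$ is positive definite on $\{v:\mu_k\nabla\phi_k(u)\cdot v=0\text{ for all }k\}$. It is *convexifiable* if there is a homogeneous quadratic map $\Gamma:\mathbb R^n\to\mathbb R^n$ such that

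$$(6)\qquad v^t\nabla^2\phi_k(u)v+\nabla\phi_k(u)\cdot\Gamma(v)>0\quad\text{whenever }k\in A(u),\ v\ne0,\ \nabla\phi_k(u)\cdot v=0.$$

Multiplying (6) by $\mu_k$ and adding shows that a convexifiable point is nondegenerate. Finsler's lemma says that a quadratic form which is positive definite on the kernel of a positive semidefinite form becomes positive definite when a large multiple of the latter is added. So (6) amounts to a linear matrix inequality in $\Gamma$ and one scalar.

Our main result (Theorem 2) is that, under (H), some suspension has fractional form if and only if every Kuhn-Tucker point is convexifiable. Theorem 1 shows that weak duality is stable if and only if every such point is nondegenerate. Section 4 determines all the dimensions $(n,m,p)$ in which the two conditions agree generically. The number $N$ depends on the program. We give no bound for it, and we do not claim that the added variables can be omitted.

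We shall use the following consequence of Motzkin's theorem of the alternative [14]. For $u\in X$, $I\subset A(u)$ and real numbers $\kappa_k$,

$$(7)\qquad \exists b:\ \nabla\phi_k(u)\cdot b<\kappa_k\ (k\in I)\iff \textstyle\sum\mu_k\kappa_k>0\text{ for every multiplier supported on }I.$$

Directions found in this way can be patched into a smooth vector field by a partition of unity, since nearby points have no additional active indices. Also, if $R=f/g$ with $f$ strictly convex and $g$ affine and positive, then

$$(8)\qquad \xi'\ne\xi,\ R(\xi')\le R(\xi)\quad\Longrightarrow\quad\nabla R(\xi)\cdot(\xi'-\xi)<0,$$

because $f-R(\xi)g$ is strictly convex.

Two facts about convex functions are needed in Section 3. The first is a variant of results of Ghomi [6] and Yan [21].

**LEMMA 1.** *Let $S\subset T$ be compact sets and let $\varphi$ be smooth near $T$. Suppose that $\nabla^2\varphi$ is positive definite on $S$ and that*

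$$(9)\qquad \varphi(\xi)>\varphi(\xi')+\nabla\varphi(\xi')\cdot(\xi-\xi')\qquad(\xi'\in S,\ \xi\in T,\ \xi\ne\xi').$$

*Then there is a smooth strongly convex function on the whole space which equals $\varphi$ near $S$ and is at most $\varphi$ on $T$.*

PROOF: We may assume $S\neq\emptyset$. Use Taylor's formula near the diagonal and compactness elsewhere. This gives $c>0$ and a compact neighbourhood $S'$ of $S$ such that (9) holds, with $c\|\xi-\xi'\|^2$ added on the right, for distinct $\xi'\in S'$ and $\xi\in S'\cup T$. Let $\psi(\xi)$ be the maximum of these new right hand sides over $\xi'\in S'$. Then $\psi-c\|\xi\|^2$ is convex, $\psi=\varphi$ on $S'$, and $\psi\le\varphi$ on $T$.

Mollify $\psi$ and subtract small constants. We obtain smooth functions $\psi_\nu$ with $\nabla^2\psi_\nu\succeq 2cI$ and $\psi_\nu\le\varphi$ on $T$, which tend to $\varphi$ in $C^2$ on compact subsets of the interior of $S'$. Let $0\le\chi\le1$ be smooth, supported in that interior, and equal to $1$ near $S$. For large $\nu$ the function $\psi_\nu+\chi(\varphi-\psi_\nu)$ has the required properties. ■

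**LEMMA 2.** *Let $\varphi$ be smooth near a compact set $S$ on which $\varphi\le0$. Suppose that at each zero of $\varphi$ in $S$ its Hessian is positive definite on the kernel of $\nabla\varphi$. Then $\theta\varphi$ has positive definite Hessian on $S$ for some smooth positive $\theta$.*

PROOF: Take $\theta\varphi=(1-\delta\|\xi\|^2)(e^{K\varphi}-1)$ near $S$. Its second derivative in a unit direction $v$ is

$$Ke^{K\varphi}\Big[(1-\delta\|\xi\|^2)\big(v^t\nabla^2\varphi\,v+K(\nabla\varphi\cdot v)^2\big)-4\delta(\xi\cdot v)(\nabla\varphi\cdot v)\Big]+2\delta(1-e^{K\varphi}).$$

By Finsler's lemma there are small $c,\delta>0$ such that, for all large $K$, the bracket is positive where $\varphi\ge-c$. Where $\varphi<-c$, the whole expression is at least $2\delta-O(Ke^{-Kc})$, which is positive for large $K$. ■

### 2 STABLE WEAK DUALITY

This section identifies stable weak duality with nondegeneracy. The arguments are of a standard kind: nondegeneracy is a vector form of the strong second order condition of Kojima [12], and Lemma 4 is a mountain pass argument.

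**LEMMA 3.** *Let $u$ be nondegenerate and let $\phi_k^\nu\to\phi_k$ in $C^2$. Let $x^\nu\ne u^\nu$ both tend to $u$, and let $\mu^\nu\ge0$ tend to a multiplier $\mu$ at $u$, with $\sum\mu_k^\nu\nabla\phi_k^\nu(u^\nu)=0$. Then it is impossible that $\phi_k^\nu(x^\nu)\le\phi_k^\nu(u^\nu)$ for all $k$ and $\nu$ with $\mu_k^\nu>0$.*

PROOF: Suppose otherwise, and let $v$ be a limit point of $(x^\nu-u^\nu)/\|x^\nu-u^\nu\|$. Then $\mu_k\nabla\phi_k(u)\cdot v\le0$ for all $k$. These numbers add up to zero, so they all vanish. The function $\sum\mu_k^\nu\phi_k^\nu$ is stationary at $u^\nu$ and is no larger at $x^\nu$. Taylor's formula gives $\sum\mu_kv^t\nabla^2\phi_k(u)v\le0$, contrary to nondegeneracy. ■

**LEMMA 4.** *Assume (H) and that every point of $E$ is nondegenerate. Let $(\tau,y)$ be a multiplier at $u$. If $x\in X$ and $F_i(x)\le F_i(u)$ whenever $\tau_i>0$, then $x=u$.*

PROOF: Put $\psi=\max\{F_i-F_i(u):\tau_i>0\}$. Call a point of $X$ stationary if it has a multiplier supported on the active constraints and the objectives attaining this maximum. The point $u$ is stationary. By Lemma 3 with constant data, every stationary point is a strict local minimiser of $\psi$ on $X$.

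Suppose that $x\ne u$. There is a least $\beta$ such that $x$ and $u$ lie in one component $Z$ of $X\cap\{\psi\le\beta\}$, because a decreasing intersection of compact connected sets is connected. A stationary point of $Z$ with $\psi=\beta$ would be isolated in $Z$, so there is none. In particular $\beta>0=\psi(u)\ge\psi(x)$.

By (7) and (H) there is a vector field along which, at each point of $Z$, the active constraints and the terms of $\psi$ equal to $\beta$ have negative derivative. Its flow for a short time maps $Z$ into $X\cap\{\psi<\beta\}$, and the trajectories of $x$ and $u$ stay in this set. The image of $Z$ and these two trajectories form a compact connected set containing $x$ and $u$. This contradicts the choice of $\beta$. ■

**THEOREM 1 (STABLE WEAK DUALITY).** *Assume (H). Weak duality is stable for (P) if and only if every Kuhn-Tucker point is nondegenerate.*

PROOF: Assume nondegeneracy and suppose that stability fails. For $\delta=1/\nu$ take data $\phi^\nu$ and points $x^\nu$, $(u^\nu,\mu^\nu)$ satisfying (5), and rescale $\mu^\nu$ to unit length. By (3) and (5), $\phi_k^\nu(x^\nu)\le\phi_k^\nu(u^\nu)$ whenever $\mu_k^\nu>0$. Along a subsequence $x^\nu\to x\in X$, $u^\nu\to u\in X$, and $\mu^\nu$ tends to a multiplier at $u$. Lemma 4 gives $x=u$, and this contradicts Lemma 3.

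Conversely, suppose that nondegeneracy fails at $u$ for a multiplier $\mu$ and a vector $v\neq0$. Write $\mu$ as a sum of multipliers on extreme rays of the cone of multipliers. The condition fails for one of the summands and the same $v$. So we may assume that the only multipliers supported on $I=\{k:\mu_k>0\}$ are multiples of $\mu$.

From each $\phi_k$, $k\in I$, subtract a small multiple of $\|x-u\|^2$, cut off away from $u$. From each of the other constraints subtract a small constant. For the new data $\sum\mu_kv^t\nabla^2\phi_k(u)v<0$, so by (7) there is $b$ with

$$v^t\nabla^2\phi_k(u)v+\nabla\phi_k(u)\cdot b<0\qquad(k\in I).$$

For small $t>0$ the point $x=u+tv+\frac12t^2b$ is then feasible and satisfies (5). ■

### 3 FRACTIONAL FORM

We now show that a condition checked separately at each Kuhn-Tucker point yields one fractional program equivalent to the whole suspension.

**THEOREM 2 (FRACTIONAL FORM).** *Assume (H). There exist $N$ and $\varepsilon>0$ such that $(P_{N,\varepsilon})$ has fractional form if and only if every Kuhn-Tucker point of (P) is convexifiable.*

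The construction has three stages. The variables $z$ give a fractional program agreeing with the suspension near $E$ (Lemmas 5 and 6). The variables $w$ extend this agreement to the convex hull of $E$. The rest of the feasible set is then compressed into a thin layer (Lemma 7).

**LEMMA 5.** *Assume (H) and that every point of $E$ is convexifiable. There are $K>0$ and quadratic maps $\Gamma_{x,u}$, with coefficients polynomial in $(x,u)$, having the following property. Put*

$$\eta(x,u)=x-u-\tfrac12\Gamma_{x,u}(x-u),\qquad d_k=\phi_k(x)-\phi_k(u).$$

*Then for $x,u\in E$ and $k\in A(u)$,*

$$(10)\qquad \nabla\phi_k(u)\cdot\eta(x,u)<(e^{Kd_k}-1)/K\qquad(x\ne u),$$

$$(11)\qquad v^t\nabla^2\phi_k(u)v+\nabla\phi_k(u)\cdot\Gamma_{u,u}(v)+K(\nabla\phi_k(u)\cdot v)^2>0\qquad(v\ne0).$$

PROOF: For $x,u\in E$ and a quadratic map $\Gamma$, call $(x,u,\Gamma)$ $K$-admissible if it satisfies (10) when $x\ne u$, or (11) when $x=u$, for all $k\in A(u)$. This condition is convex in $\Gamma$ and is preserved when $K$ increases.

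It is also open. This is clear off the diagonal. Near an admissible triple on the diagonal, the left side of (11) is at least $c\|v\|^2$ for some $c>0$. With $v=x-u$, Taylor's formula shows that the right side of (10) minus its left side is half the left side of (11), plus $O(\|v\|^3)$. So (10) holds at nearby triples with $x\neq u$.

Every pair $(x,u)$ has an admissible $\Gamma$ for some $K$. For $x=u$ this follows from (6) and Finsler's lemma. For $x\ne u$, Lemma 4 shows that no multiplier at $u$ is supported on $\{k\in A(u):d_k\le0\}$. By (7) some vector $\eta$ has $\nabla\phi_k(u)\cdot\eta<0$ for these $k$, and every vector has the form $x-u-\frac12\Gamma(x-u)$. As $K\to\infty$ the right side of (10) tends to $0$ if $d_k\le0$ and to $+\infty$ otherwise, so (10) holds for large $K$.

By compactness one $K$ serves for all pairs. A partition of unity gives a continuous admissible choice of $\Gamma$ on $E\times E$, and any close enough polynomial approximation to it is admissible. ■

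Since $(e^{Kd}-1)/K\le de^{Kd}$, inequality (10) is a strict form of V-invexity [11]. Its weights $e^{KF_i}$ will become the denominators.

**LEMMA 6.** *Under the hypotheses of Lemma 5 there are an integer $N$, a compact set $S\subset\mathbb R^{n+N}$, and a diffeomorphism $\xi\mapsto(x(\xi),z(\xi))$ defined on a neighbourhood $O$ of $S$ which maps $S$ onto $E\times\{0\}$. There are also affine functions $g_i$, positive on $O$, and smooth strongly convex functions $f_i$, $H_j$ on $\mathbb R^{n+N}$ such that:*

- *(a) $f_i/g_i=F_i(x)+\|z\|^2$ on $O$;*
- *(b) $H_j$ has the same sign as $h_j(x)+\|z\|^2$ on $O$, and equals $\exp\big(K(h_j(x)+\|z\|^2)\big)-1$ near its zeros in $S$.*

PROOF: Let $\iota(x)\in\mathbb R^{n+N}$ list the coordinates of $x$, the monomials in $x$ of higher degree which occur in $\eta$, and the $p$ functions $e^{KF_i(x)}$. Put $S=\iota(E)$, and let $g_i$ be the coordinate function with $g_i\circ\iota=e^{KF_i}$. Since $\eta(u,u)=0$, there is a polynomial matrix $\Pi(u)$ with

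$$\eta(x,u)=\Pi(u)\big(\iota(x)-\iota(u)\big).$$

Differentiating in $x$ at $u$ gives $\Pi(u)D\iota(u)=I$ and $\Pi(u)D^2\iota(u)(v,v)=-\Gamma_{u,u}(v)$.

The vectors $(0,\zeta)$, $\zeta\in\mathbb R^N$, form a complement to the range of $D\iota(x)$. Hence $\zeta\mapsto(I-D\iota(x)\Pi(x))(0,\zeta)$ is an isomorphism onto $\ker\Pi(x)$, and

$$\xi=\iota(x)+\big(I-D\iota(x)\Pi(x)\big)(0,\zeta)$$

defines a diffeomorphism from a neighbourhood of $E\times\{0\}$ onto a neighbourhood $O$ of $S$. Write its inverse as $(x(\xi),\zeta(\xi))$. At $\iota(u)$ the derivative of $x(\xi)$ is $\Pi(u)$, and the kernel of $D\zeta$ is the range of $D\iota(u)$.

Differentiate the identity $\phi_k(x(\iota(u)))=\phi_k(u)$ twice. It shows that the second derivative of $\phi_k(x(\xi))$ at $\iota(u)$ in the direction $D\iota(u)v$ is

$$(12)\qquad v^t\nabla^2\phi_k(u)v+\nabla\phi_k(u)\cdot\Gamma_{u,u}(v).$$

Put $z=\sigma\zeta$, with $\sigma$ large, and

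$$\varphi_i=g_i\cdot\big(F_i(x)+\|z\|^2\big),\qquad \varphi_{p+j}=\exp\big(K(h_j(x)+\|z\|^2)\big)-1.$$

Let $u\in E$ and $k\in A(u)$. The derivative of $g_i$ in the direction $D\iota(u)v$ is $Kg_i\nabla F_i(u)\cdot v$. So by (11) and (12) the Hessian of $\varphi_k$ at $\iota(u)$ is positive definite on $\ker D\zeta$. The term $\|z\|^2$ contributes a positive multiple of $\sigma^2D\zeta^tD\zeta$ to this Hessian. By Finsler's lemma and compactness, one large $\sigma$ makes all these Hessians positive definite.

Next let $x\in E$, $x\ne u$, and consider (9) with $\xi=\iota(x)$ and $\xi'=\iota(u)$. The left side minus the right side equals

$$e^{KF_k(u)}\big(d_ke^{Kd_k}-\nabla\phi_k(u)\cdot\eta\big)\quad(k\le p),\qquad e^{Kd_k}-1-K\nabla\phi_k(u)\cdot\eta\quad(k>p).$$

Both expressions are positive by (10).

Apply Lemma 1 to $\varphi_i$, with both compact sets equal to $S$, to obtain $f_i$. Apply it to $\varphi_{p+j}$, with the sets $\iota(E\cap\{h_j=0\})\subset S$, to obtain $H_j$. At the remaining points of $S$ we have $H_j\le\varphi_{p+j}<0$. So (a) and (b) hold after shrinking $O$. ■

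The next lemma will be applied to a suspension. It does not assume (H).

**LEMMA 7.** *Let (P) have a non-empty compact feasible set. Let $\Psi$ be a diffeomorphism defined near a compact convex set $C$, with $E\subset\Psi(C)\subset X$, and let $g_1,\dots,g_p$ be affine and positive on $C$. Suppose that at each point of $C$:*

- *(a) every $g_i\cdot(F_i\circ\Psi)$ has positive definite Hessian;*
- *(b) every active $h_j\circ\Psi$ has Hessian positive definite on the kernel of its gradient.*

*Then (P) has fractional form, with denominators $g_i$.*

PROOF: We use $\Psi$ as coordinates near $\Psi(C)$. By Lemma 2 we may multiply the constraints by positive functions so that their Hessians are positive definite on $C$. Put $g_k=1$ for $k>p$. There is a bounded open convex neighbourhood $U$ of $C$ on whose closure every $g_k$ is positive and every $g_k\phi_k$ has positive definite Hessian.

Choose a smooth strongly convex $\beta$, negative on $C$, such that $B=\{\beta\le0\}\subset U$. For example, mollify the distance to $C$, add a very small multiple of $\|\xi\|^2$, and subtract a small constant.

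At each $x\in X\setminus B$, (7) gives a direction in which all the $\phi_k$, $k\in A(x)$, have positive derivative. At $x\in X\cap\partial B$, take an efficient point $e$ with $F(e)\le F(x)$. Then $e\in C$, so by (8) and strict convexity these functions and $\beta$ all have positive derivative in the direction $x-e$. At the other points of $\partial B$ take $\nabla\beta$. Patching gives a smooth compactly supported vector field $V$, pointing out of $B$ along $\partial B$, such that

$$V\phi_k(x)\ge c_0>0\qquad(x\in X\setminus\operatorname{int}B,\ k\in A(x)).$$

Let $\mathrm{Fl}_t$ be its flow. An orbit crosses $\partial B$ at most once, so the time $s$ since the crossing is a smooth function on the open union of the orbits which cross. The backward orbit of a point of $X\setminus B$ stays in $X$ while it is outside $B$, and $F_1$ decreases along it at rate at least $c_0$. It therefore reaches $\partial B$ within a bounded time $t_0$. Hence $X\subset B\cup\{0\le s\le t_0\}$. Also $X$ is connected, since $X\cap B$ is convex.

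Near $\partial B$ the function $s$ is a positive multiple of $\beta$. So we can fix $s_0>0$ such that the layer $\{0\le s\le s_0\}$ lies in $U$ and $\nabla^2s$ is positive definite on $\ker\nabla s$ there. Given $L>0$, choose $0<s_1\le s_0$ with $(1-2s)/s^2\ge L$ on $(0,s_1]$, and put

$$a(s)=-L^{-1}\log\big(1-e^{1/s_1-1/s}\big)\quad(0<s<s_1),\qquad a(s)=0\quad(s\le0).$$

This function is smooth and increases to infinity as $s\to s_1$. For $s>0$ it satisfies $a''=(1-2s)s^{-2}a'+La'^2$. Thus

$$(13)\qquad a''\ge L(a'+a'^2),\qquad a'\ge La,$$

the second inequality following from the first by integration.

Define $\Phi(\xi)=\xi$ on $B$ and $\Phi(\xi)=\mathrm{Fl}_{a(s(\xi))}(\xi)$ for $0\le s(\xi)<s_1$. Then $\Phi$ is a diffeomorphism from an open subset of $U$ onto $B\cup\{s\ge0\}$, which is a neighbourhood of $X$. Put $Y=\Phi^{-1}(X)$.

We claim that, for large $L$, the function $g_k\cdot(\phi_k\circ\Phi)$ has positive definite Hessian at each $\xi\in Y$ with $k\in A(\Phi(\xi))$. Only $\xi\notin B$ needs attention. Put $G(\xi,t)=g_k(\xi)\phi_k(\mathrm{Fl}_t\,\xi)$. For a unit vector $v$ write $\dot s=\nabla s\cdot v$. The second derivative in the direction $v$ is

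$$G_{\xi\xi}(v,v)+a'\big[G_t\,v^t\nabla^2s\,v+2\dot s\,G_{\xi t}\cdot v\big]+\big(a''G_t+a'^2G_{tt}\big)\dot s^2,$$

evaluated at $t=a\le t_0$.

The derivatives of $G$ are bounded on $\{0\le s\le s_0\}\times[0,t_0]$. The Hessian $G_{\xi\xi}$ is positive definite at $t=0$, and $G_t\ge c_0g_k$ at the point considered. So there are $c,c'>0$, independent of $L$ and $\xi$, such that the first term is at least $c-c'a$, the square bracket is at least $c-c'\dot s^2$, $G_t\ge c$ and $|G_{tt}|\le c'$. The second derivative is therefore at least

$$c+(ca'-c'a)+\big(ca''-c'a'-c'a'^2\big)\dot s^2.$$

By (13) this is at least $c$ when $L\ge c'/c$, which proves the claim.

It follows that $Y$ is locally convex. A closed, connected, locally convex set is convex by the Tietze-Nakajima theorem [18], so $Y$ is convex. By Lemma 2 we may rescale the constraints again so that their Hessians are positive definite throughout $Y$. Lemma 1, with both sets equal to $Y$, extends these constraints and the numerators $g_i\cdot(F_i\circ\Phi)$ to strongly convex functions on the whole space. The feasible set of the extended constraints is convex and agrees with $Y$ near $Y$, so it equals $Y$. ■

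PROOF OF THEOREM 2: *Necessity.* Let $\Psi$ give fractional form to a suspension, and let $u\in E$. For $v\in\mathbb R^n$ take the straight line in the variables $\xi$ whose image passes through $(u,0,0)$ with velocity $(v,0,0)$. Along it,

$$x=u+tv+\tfrac12t^2\Gamma(v)+O(t^3),\qquad (z,w)=O(t^2),$$

where $\Gamma$ is quadratic. The added terms are $O(t^4)$, so the left side of (6) is the second derivative at $t=0$ of the $k$th function of the suspension. When $k\in A(u)$ and the first derivative vanishes, this is a positive multiple of the second derivative of the corresponding $f_i$ or $H_j$. Hence (6) holds.

*Sufficiency.* Take the objects of Lemma 6. Put $R_i=f_i/g_i$, let $C$ be the convex hull of $S$, and write $\bar e$ for the point of $S$ corresponding to $e\in E$. On $C$ we have $g_i>0$ and $H_j\le0$. By strict convexity $H_j<0$ on $C\setminus S$.

*Step 1: for each $\xi\in C$ there is $e\in E$ with $R(\bar e)\le R(\xi)$.* Let $e$ minimise $\max_i(F_i-R_i(\xi))$ over $X$. By (7) it has a multiplier $(\tau,y)$ with $\tau$ supported on the maximising indices. By Lemma 6,

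$$\sum\tau_i\nabla R_i(\bar e)+K^{-1}\sum y_j\nabla H_j(\bar e)=0.$$

If the maximum were positive, then (8) and convexity would make the left side negative in the direction $\xi-\bar e$. So the maximum is not positive, as required.

*Step 2: a descent flow takes $C$ into $O$.* By Step 1 and (8), at each $\xi\in C\setminus S$ all the $R_i$ have negative derivative in some direction $\bar e-\xi$. Patching gives an open set $\Omega\supset C\setminus S$, disjoint from $S$, on which the $g_i$ are positive, and a smooth vector field $W$ on $\Omega$ with

$$\xi+W(\xi)\in C,\qquad WR_i<0\quad(i=1,\dots,p).$$

On $C$ consider the continuous function

$$\Delta(\xi)=\max_{e\in E}\min_i\big(R_i(\xi)-F_i(e)\big).$$

It vanishes on $S$ by Lemma 4. It is positive on $C\setminus S$, as one sees by moving a short distance along $W$ and applying Step 1. Choose $\delta>0$ with $C\cap\{\Delta\le\delta\}\subset O$. Let $\chi\ge0$ be smooth, with compact support in $\Omega$, and equal to $1$ on $C\cap\{\Delta\ge\delta\}$.

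The forward flow $\xi_t$ of $\chi^2W$ preserves $C$, because it always moves towards a point of $C$. Along this flow $\Delta$ does not increase, and it decreases at a rate bounded away from zero while $\Delta\ge\delta$. So for some $t_1>0$ the diffeomorphism $\Theta(\xi)=\xi_{t_1}$ maps $C$ into $C\cap O$. It is the identity near $S$.

*Step 3: the variables $w$ restore the values lost in the descent.* On $\Omega$ we have

$$\chi(\xi_t)^2=\chi(\xi)^2\exp\int_0^tW(\chi^2)(\xi_s)\,ds.$$

Integrating $-\chi^2WR_i$ along the flow therefore gives $R_i-R_i\circ\Theta=\chi^2\kappa_i$, with $\kappa_i$ smooth and positive on $\Omega$. For small $\varepsilon$ the functions

$$w_i(\xi)=\chi(\xi)\Big(\kappa_i-\frac{\varepsilon}{1+p\varepsilon}\sum_l\kappa_l\Big)^{1/2},$$

extended by zero outside the support of $\chi$, are smooth and non-negative. Put $Q_i(w)=w_i^2+\varepsilon\|w\|^2$, and use the same letter for the associated bilinear form. Then near $C$

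$$(14)\qquad R_i(\xi)=R_i(\Theta\xi)+Q_i(w(\xi)).$$

For $\xi\in C\setminus S$ we have $\Theta\xi\in(C\setminus S)\cap O$, so $h_j(x(\Theta\xi))+\|z(\Theta\xi)\|^2<0$. On the compact set $C\cap\operatorname{supp}\chi$ this quantity is bounded away from zero, and $\|w(\xi)\|$ is bounded independently of $\varepsilon$. We may therefore fix $\varepsilon$ so small that

$$(15)\qquad h_j(x(\Theta\xi))+\|z(\Theta\xi)\|^2+\varepsilon\|w(\xi)\|^2<0\qquad(\xi\in C\setminus S).$$

*Step 4: coordinates for the suspension.* For $\omega\in\mathbb R^p$ and a constant $M$ put

$$\xi'=\xi-M\|\omega\|^2\chi(\xi)^2W(\xi),\qquad \Psi(\xi,\omega)=\big(x(\Theta\xi'),\,z(\Theta\xi'),\,w(\xi')+\omega\big).$$

The map $(\xi,\omega)\mapsto(\xi',\omega)$ agrees with the identity to first order along $\omega=0$. Hence $\Psi$ is a diffeomorphism near $C\times\{0\}$.

By (14), the $i$th objective of $(P_{N,\varepsilon})$ at $\Psi(\xi,\omega)$ is $R_i(\xi')+2Q_i(w(\xi'),\omega)+Q_i(\omega)$. Its product with $g_i(\xi)$ is

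$$(16)\qquad f_i(\xi)+2Q_i\big(g_i(\xi)w(\xi),\omega\big)+g_i(\xi)\big(Q_i(\omega)+M\chi^2|WR_i|\,\|\omega\|^2\big)+O(\|\omega\|^3).$$

Where $\chi(\xi)=0$, the non-negative functions $w_l$ vanish together with their gradients, so the Hessian of (16) at $(\xi,0)$ is positive definite. Where $\chi(\xi)>0$, it is positive definite for large $M$ by Finsler's lemma. It increases with $M$, so by compactness one $M$ serves on all of $C$.

By (15), $\Psi(C\times\{0\})$ is feasible, and constraints are active there only at points of $S\times\{0\}$. Near those points the $j$th constraint is $h_j(x(\xi))+\|z(\xi)\|^2+\varepsilon\|\omega\|^2$. So Lemma 6(b) gives hypothesis (b) of Lemma 7.

Finally, the suspension has a compact feasible set. Because all the added forms are positive definite, the points at which it has a multiplier are exactly those of $E\times\{0\}\times\{0\}=\Psi(S\times\{0\})$. Lemma 7, applied to $(P_{N,\varepsilon})$ and $C\times\{0\}$, completes the proof. ■

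**Remark 1.** Different denominators are essential. Take $F=(x,1-x^2)$ and $h=(x-\frac12)^2-\frac1{16}$. Condition (6) is vacuous, so Theorem 2 applies. The set $F(X)+\mathbb R^2_+$ is not convex, and it is unchanged by suspension. For a program (FP) with a common denominator this set is convex, by the Charnes-Cooper substitution.

**COROLLARY 1.** *Assume (H). Some suspension has fractional form with all denominators equal to $1$ if and only if, at each $u\in E$, there is $\Gamma$ satisfying (6) for which the inequality holds for all $v\ne0$ when $k\le p$.*

PROOF: Necessity is proved as before. For sufficiency, adding the inequalities shows that all Kuhn-Tucker points of each scalar program with objective $\sum\tau_iF_i$, $0\neq\tau\ge0$, are nondegenerate. By Lemma 4, $\sum\tau_id_i>0$ for each multiplier at $u$ and each feasible $x\ne u$. By (7) there is $\eta$ with $\nabla F_i(u)\cdot\eta<d_i$ for all $i$ and $\nabla h_j(u)\cdot\eta<0$ for the active $j$.

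The proof of Lemma 5 now gives (10) and (11) in their limiting form $K=0$ for $k\le p$, the right side of (10) being $d_k$. The remaining arguments apply with $g_i=1$. ■

Recall that $\varphi$ is $\rho$-convex if $\varphi-\rho\|x\|^2$ is convex. In the next corollary, (17) is hypothesis (b) of [3, Theorem 4], required only at primal feasible points. The moduli may be negative.

**COROLLARY 2.** *Assume (H). Let $F_i=f_i^0/g_i^0$ near $X$, with $f_i^0$ and $g_i^0$ smooth, and $f_i^0\ge0$ and $g_i^0>0$ on $X$. Let $f_i^0$ be $\rho_i$-convex, $-g_i^0$ be $\sigma_i$-convex and $h_j$ be $\gamma_j$-convex. Suppose that, with $\lambda_i=F_i(u)$,*

$$(17)\qquad \sum_{i=1}^p\tau_i(\rho_i+\lambda_i\sigma_i)+\sum_{j=1}^my_j\gamma_j>0$$

*whenever $(\tau_1g_1^0(u),\dots,\tau_pg_p^0(u),y)$ is a multiplier at $u\in X$. Then some suspension of (P) has fractional form.*

PROOF: Put $\kappa_i=(\rho_i+\lambda_i\sigma_i)/g_i^0(u)$ and $\kappa_{p+j}=\gamma_j$. If $\nabla\phi_k(u)\cdot v=0$, then $v^t\nabla^2\phi_k(u)v\ge2\kappa_k\|v\|^2$. By (17) and (7) there is $b$ with $\nabla\phi_k(u)\cdot b<\kappa_k$ for all $k\in A(u)$. Then $\Gamma(v)=-2\|v\|^2b$ satisfies (6), and Theorem 2 applies. ■

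### 4 THE CONVERSE THEOREM

By Theorems 1 and 2, weak duality is stable whenever (H) holds and a suspension has fractional form. This section determines when the converse is true. The matrix argument in the next proof is the one which singles out simplicial cones in [4].

**THEOREM 3 (CONVERSE THEOREM).** *Assume (H). Suppose that $n=1$, or that at each Kuhn-Tucker point the cone of multipliers is generated by linearly independent vectors. Then weak duality is stable for (P) if and only if some suspension of (P) has fractional form.*

PROOF: We must show that a nondegenerate point $u$ is convexifiable. If $n=1$, then (6) concerns only indices $k$ with $\phi_k'(u)=0$. For such an index the $k$th unit vector is a multiplier, so $\phi_k''(u)>0$.

Otherwise let $\mu^1,\dots,\mu^q$ be linearly independent generators. Put $a_k=\nabla\phi_k(u)$ and $B_k=\nabla^2\phi_k(u)+Ka_ka_k^t$. By Finsler's lemma we can choose $K$ so that each $L_\alpha=\sum_k\mu_k^\alpha B_k$ is positive definite.

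Suppose that no $\Gamma$ makes all the forms $v^tB_kv+a_k\cdot\Gamma(v)$, $k\in A(u)$, positive definite. Separating this affine family of tuples from the open cone of positive definite tuples gives positive semidefinite matrices $Z_k$, not all zero, with

$$(18)\qquad \sum_k(v^tZ_kv)\,a_k=0\quad\text{for all }v,$$

and $\sum\operatorname{tr}(Z_kB_k)\le0$.

By (18) the vector $(v^tZ_kv)_k$ lies in the cone generated by the $\mu^\alpha$. Its coordinates with respect to these independent vectors are therefore non-negative quadratic forms $v^tY_\alpha v$. Thus $Z_k=\sum_\alpha\mu_k^\alpha Y_\alpha$, and $\sum\operatorname{tr}(Z_kB_k)=\sum\operatorname{tr}(Y_\alpha L_\alpha)>0$. This is a contradiction. ■

**COROLLARY 3.** *Let $p\le2$, or $n=1$, or $2(n-m)>3(p-3)$. There is a residual set of data $(F,h)$, in the Whitney $C^\infty$ topology, on which the equivalence of Theorem 3 holds for every program satisfying (H).*

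PROOF: A pointed polyhedral cone of dimension at most two has linearly independent generators. We use Thom's theorem that, for a residual set of maps, the first order jet avoids a given submanifold of codimension greater than $n$ [7].

Fix a set $J$ of constraints. The jets at which these constraints vanish and have dependent gradients form finitely many submanifolds of codimension greater than $n$. So generically the active gradients are independent. Then $\tau$ determines $y$, and the cone has dimension at most $p$. This settles $p\le2$.

For the last case we may assume that $d=n-|J|\ge0$. Consider the jets at which the constraints in $J$ vanish and the $p+|J|$ gradients satisfy exactly $c\ge3$ independent linear relations. They form a submanifold of codimension $|J|+c(d-p+c)$. Since $d\ge n-m$, the hypothesis gives $3(d-p+3)>d$, so this codimension exceeds $n$. Generically, therefore, every cone of multipliers has dimension at most two. ■

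**THEOREM 4 (SHARPNESS).** *Let $p\ge3$, $n\ge2$, $m\ge1$ and $2(n-m)\le3(p-3)$. There is a non-empty set of programs, open in the uniform $C^2$ norm, each of which satisfies (H) and has stable weak duality, but has no suspension with fractional form.*

PROOF: Put

$$m'=\min(m,n),\quad d=n-m',\quad p'=\min(p,d+3),\quad r=p'+m',\quad \ell=d+3-p'.$$

The hypotheses give $p'\ge3$, $r\ge5$, $0\le3\ell\le d$ and $n=2+(r-5)+\ell$. We construct $p'$ objectives and $m'$ constraints. Any further objectives are copies of the first, and any further constraints are the constant $-1$.

*The data.* Write $x=(x',x'')$, with $x'\in\mathbb R^2$ and $x''\in\mathbb R^{r-5}\times\mathbb R^\ell$. Let $\alpha_1,\dots,\alpha_5$ be the vertices of a regular pentagon on the unit circle of $\mathbb R^2$, and let $v_k$ be $\alpha_k$ turned through a right angle. Put $a_k=(\alpha_k,(-1,\dots,-1),0)$ for $k\le5$, and let $a_6,\dots,a_r$ be the unit coordinate vectors of $\mathbb R^{r-5}$. Then $a_4,\dots,a_r$ are a basis for the span of all the $a_k$. So the linear relations $\mu$ among the $a_k$ form a space $\mathcal R$ with coordinates $\mu_1,\mu_2,\mu_3$.

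Start with the forms $q_k=(\alpha_k\cdot x')^2+\|x''\|^2$ for $k\le5$, and $q_k=0$ for $k>5$. A non-zero $\mu\ge0$ in $\mathcal R$ has at least two of $\mu_1,\dots,\mu_5$ positive. Hence

$$(19)\qquad \textstyle\sum\mu_kq_k\text{ is positive definite for all non-zero }\mu\ge0\text{ in }\mathcal R.$$

Subtracting a small multiple of $\|x'\|^2$ from $q_1$ preserves (19) and gives

$$(20)\qquad \textstyle\sum_{k\le5}q_k(v_k)<0.$$

Let $\mathcal T=\{v:a_k\cdot v=0\text{ for }k>p'\}$. This space has dimension $d$ and contains $\mathbb R^\ell$. By a further small change of $q_1,q_2,q_3$ we arrange that

$$(21)\qquad v\mapsto\Big[(\mu,\zeta)\mapsto\textstyle\sum\mu_kq_k(\zeta,v)\Big]\ \text{ maps }\mathcal T\text{ onto the bilinear forms on }\mathcal R\times\mathbb R^\ell.$$

To see that this is possible, note that varying $q_1,q_2,q_3$ makes the three symmetric matrices $\sum\mu_kq_k$, for $\mu$ in the coordinate basis of $\mathcal R$, arbitrary. Since $3\ell\le d$, they can be chosen to map $\mathbb R^\ell$ isometrically onto three orthogonal subspaces of $\mathcal T$, one being $\mathbb R^\ell$ itself. Then (21) holds. Failure of (21) is an algebraic condition, so (21) holds for a dense set of choices.

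For small $\delta>0$ take the objectives $\phi_k=a_k\cdot x+\delta q_k(x)$, $k\le p'$, and the constraints $\phi_k=a_k\cdot x+\delta q_k(x)+\|x\|^4$, $p'<k\le r$.

*Stable duality.* The constraints are convex and coercive. They vanish at $0$ with independent gradients, so some point $o$ satisfies them strictly. At each zero $x$ of a constraint its derivative in the direction $x-o$ is positive. This persists under small perturbations, so every nearby program has a compact star-shaped feasible set and satisfies (H).

Let $\mu=(\tau,y)$ be a multiplier of unit length at $u$. Then

$$\textstyle\sum\mu_k\nabla^2\phi_k(u)\succeq\delta\sum\mu_k\nabla^2q_k+4\big(\sum y_j\big)\|u\|^2I.$$

Suppose that the left side fails to be positive definite along a sequence $\delta\to0$. Then $(\sum y_j)\|u\|^2\to0$. The feasible sets are uniformly bounded, so by (2) every limit point of $\mu$ lies in $\mathcal R$. Now (19) makes the right side positive definite for small $\delta$, a contradiction.

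Fix $\delta$ small. All Kuhn-Tucker points are then nondegenerate. By Theorem 1 weak duality is stable for this program, and hence for all nearby programs.

*The obstruction.* Consider any sufficiently close program. Condition (21) says that, on the manifold where the $m'$ constraints vanish, the $r\times n$ matrix of gradients is transverse at $0$ to the matrices of rank $r-3$. So the nearby program has a point $u$ near $0$ at which these constraints vanish and the $r$ gradients have rank $r-3$. We again call these gradients $a_k$.

Choose a plane $\mathcal V$, close to $\mathbb R^2$ and orthogonal to $a_6,\dots,a_r$. For $k\le5$ let $\alpha_k$ now be the projection of $a_k$ on $\mathcal V$, and let $v_k$ be its rotation through a right angle in $\mathcal V$.

For the regular pentagon $\sum(\alpha_k\cdot v)^3=0$, and any four of these cubes are a basis of the cubic forms on the plane. So the nearby vectors satisfy $\sum t_k(\alpha_k\cdot v)^3=0$ with every $t_k$ close to $1$. Differentiating in $v$ and rotating gives $\sum t_k(v_k\cdot v)^2\alpha_k=0$.

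Put $Z_k=t_kv_kv_k^t$ for $k\le5$. The vector $\sum_{k\le5}(v^tZ_kv)a_k$ is orthogonal to $\mathcal V$. By the rank condition it lies in the span of $a_6,\dots,a_r$. Hence (18) holds with unique symmetric matrices $Z_6,\dots,Z_r$ supported on $\mathcal V$. For the unperturbed program each of them is $\frac52$ times the identity of $\mathbb R^2$, so they are positive semidefinite here. In particular $u$ is a Kuhn-Tucker point.

We have $Z_ka_k=0$ for every $k$, so each $Z_k$ is a sum of matrices $vv^t$ with $a_k\cdot v=0$. Suppose that (6) held at $u$, and add it over all these pairs $(k,v)$. The terms in $\Gamma$ cancel by (18), leaving $\sum\operatorname{tr}(Z_k\nabla^2\phi_k(u))>0$. But this sum is close to $2\delta$ times the negative number in (20). So $u$ is not convexifiable, and by Theorem 2 no suspension has fractional form. ■
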